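# A Simpler Approach to the Riccati Equation of the Data-Driven Output-Based LQR Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Lin and Huang reduced the output-based linear quadratic regulator (LQR) problem of a stabilizable and observable continuous-time plant, with positive definite weights and a stable filter, to the LQR problem of an ancillary system. Their main theorem identifies the unique positive semi-definite solution of the ancillary Riccati equation, which is then computed by policy iteration (PI) or value iteration (VI). We prove this theorem at full strength from Lyapunov's theorem and one explicit matrix $Z>0$ such that the Riccati operator is positive definite at $-Z$. For any stabilizable and detectable system, such a matrix also gives the convergence of PI, and it replaces the stochastic approximation analysis of VI by a one-step matrix inequality. However, their claim that VI converges from every $P_0\ge0$ is false. For the usual step sizes, and positive semi-definite reset sets that eventually contain each bounded subset of the cone, we prove that VI converges to the solution exactly when $\ker(P_0+Q)$ is $A$-invariant, where $A$ is the state matrix and $Q$ the state weight. This covers every $P_0>0$. If the reset sets are extended down to $-Z$, then VI converges from every $P_0\ge 0$.

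**Index Terms.** Data-driven control, LQR, output feedback, Riccati equation, value iteration.

## I. Introduction

Adaptive dynamic programming solves the LQR problem by running an iterative Riccati solver on measured data. For continuous-time systems, [1] implemented the PI method of Kleinman [2] without a model, and [3] proposed a VI method that needs no initial stabilizing gain. In [4] and [5], both methods were adapted to output feedback by writing the state asymptotically as $M\zeta$, where $\zeta$ is the state of a known filter and $M$ is an unknown matrix.

Lin, Lin and Huang [6] regarded $\zeta$ as the state of an ancillary system. Their main theorem [6, Theorem 2] says that the ancillary Riccati equation has the unique positive semi-definite solution $M^TP^*M$, where $P^*$ solves the Riccati equation of the plant. No rank condition on $M$ is needed. Their proof establishes stabilizability by a trajectory argument, checks detectability, and invokes the existence and uniqueness theorem of [7]. Later, [8, Lemma 1] and [9, Theorem 3.11] obtained the same identity for other filters. These two proofs are short, but they treat matrices $M$ of full row rank and also take uniqueness from the general Riccati theory.

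Since $M^TP^*M$ is singular, [6] also extended PI and VI to stabilizable and detectable systems. This is the longest part of its theory. The VI argument combines results on the differential Riccati equation [10]–[12], a boundedness argument from [3], compactness in the Skorokhod topology, and a stochastic approximation theorem [13]. The convergence theorem of [9] relies on this result.

In this paper, we derive the main theorem and the behavior of both iterations from one strict subsolution $-Z<0$ of the Riccati equation. No lemma of [6] and no theorem on Riccati equations is assumed. There are two simplifications.

1. A single subtraction shows that every positive semi-definite solution is stabilizing, and hence unique. Stabilizability of the ancillary system becomes a consequence of the main theorem instead of a step in its proof.
2. A small VI step shrinks an explicit matrix interval around the solution. Thus neither a differential equation nor a limiting process is needed, and a convergence rate follows.

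We recover Theorems 2, 3 and 6 of [6] in full. Its VI statements, Theorems 4 and 7, cannot be recovered as written, because some singular initial matrices are reset forever. We determine exactly the initial matrices for which they hold. We also give a reset rule under which they hold for all positive semi-definite initial matrices. Like these theorems, our results concern the exact recursions and not their estimation from data.

Several ingredients have earlier sources. The verification that $M^TP^*M$ is a solution is that of [6]. Riccati inequalities and comparison through Lyapunov equations are classical [14], [15], and the monotonicity argument for PI is Kleinman's [2]. Adding a detectability storage function to a value function to obtain a Lyapunov function appears in [16]. Shrinking order intervals come from the theory of monotone concave operators [17], [18], and related bounds are known for discrete-time VI [19]. The continuous-time VI step is not monotone, so we show that a strict subsolution absorbs the defect. It is also known that discretizing a Riccati equation can destroy positivity [20].

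Section II recalls the setting. Section III proves the main theorem and treats PI and VI. Section IV gives two examples, and Section V concludes. The Appendix proves a positivity lemma that is needed only for the original reset rule.

**Notation.** $\mathcal S^n$ and $\mathcal P^n$ denote the real symmetric and the real symmetric positive semi-definite $n\times n$ matrices. We write $X\ge Y$ if $X-Y\in\mathcal P^n$, and $X>Y$ if $X-Y$ is positive definite. The symbols $\|\cdot\|$, $\otimes$, $\operatorname{adj}$ and $\operatorname{col}$ denote the spectral norm, the Kronecker product, the adjugate and vertical stacking.

## II. Preliminaries

Consider the system
$$\dot x=Ax+Bu,\qquad y=Cx, \tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^p$. The main theorem uses the following assumptions.

**Assumption 1.** $(A,B)$ is stabilizable.

**Assumption 2.** $(A,C)$ is observable.

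Given weights $Q\ge0$ and $R>0$, put $S=BR^{-1}B^T$ and $K(P)=-R^{-1}B^TP$. The algebraic Riccati equation is
$$\mathcal R(P)\triangleq A^TP+PA+Q-PSP=0. \tag{2}$$
In the output-based problem, $Q=C^TQ_yC$ with $Q_y>0$. Under Assumptions 1 and 2, equation (2) then has a unique positive definite solution $P^*$, a standard fact that is reproved in Section III-B. We write $K^*=K(P^*)$.

### A. Iterative Approaches to the LQR Problem

Let $\mathcal L_K(P)=(A+BK)^TP+P(A+BK)+Q+K^TRK$. Starting from a gain $K_0$ with $A+BK_0$ Hurwitz, PI solves
$$\mathcal L_{K_k}(P_k)=0,\qquad K_{k+1}=K(P_k). \tag{3}$$

VI uses the map $\Phi_\epsilon(P)=P+\epsilon\mathcal R(P)$ and step sizes satisfying
$$\epsilon_k>0,\qquad \sum_k\epsilon_k=\infty,\qquad \sum_k\epsilon_k^2<\infty. \tag{4}$$
We put $t_k=\sum_{i<k}\epsilon_i$. Given bounded sets $\mathcal B_0\subset\mathcal B_1\subset\cdots$, VI starts from $P_0\ge0$ and $q=0$, and performs
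$$(P_{k+1},q)\leftarrow\begin{cases}(\Phi_{\epsilon_k}(P_k),\,q),&\Phi_{\epsilon_k}(P_k)\in\mathcal B_q,\\ (P_0,\,q+1),&\text{otherwise.}\end{cases} \tag{5}$$
The second case is called a *reset*. The stopping test is omitted because we study the limit.

We say that $\{\mathcal B_q\}$ *exhausts* a set $\mathcal C$ if every $\mathcal B_q$ lies in $\mathcal C$ and every bounded subset of $\mathcal C$ lies in some $\mathcal B_q$.

**Remark 1.** We read the condition $\lim_q\mathcal B_q=\mathcal P^n$ of [3] and [6] as exhaustion of $\mathcal P^n$. The sets used in [6] and [9] have this property. Requiring only $\bigcup_q\mathcal B_q=\mathcal P^n$ would be too weak. Indeed, if $\mathcal R(P_0)\ne0$, deleting the points $\Phi_{\epsilon_k}(P_0)$, $k\ge q$, from each $\mathcal B_q$ preserves the nesting and the union, but makes every step a reset.

### B. The Ancillary System

Choose $L$ such that
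$$\Lambda(s)=\det(sI-A+LC)=s^n+\alpha_{n-1}s^{n-1}+\cdots+\alpha_0$$
is Hurwitz. Let $\mathcal A$ be the companion matrix with ones on the superdiagonal and last row $[-\alpha_0,\dots,-\alpha_{n-1}]$, and let $b=\operatorname{col}(0,\dots,0,1)$. The filter of [4] is $\dot\zeta=F\zeta+B_\zeta u+Gy$, where
$$F=I_{m+p}\otimes\mathcal A,\qquad B_\zeta=\begin{bmatrix}I_m\otimes b\\0\end{bmatrix},\qquad G=\begin{bmatrix}0\\I_p\otimes b\end{bmatrix}.$$

Let $f_i$ be the $i$th column of $[B\;\;L]$, and let $\nu(s)=\operatorname{col}(1,s,\dots,s^{n-1})$. The parameterization matrix $M=[M_1,\dots,M_{m+p}]$ is defined by
$$M_i\nu(s)=\operatorname{adj}(sI-A+LC)f_i.$$
The ancillary system of [6] is $\dot\zeta=A_\zeta\zeta+B_\zeta u$ with state weight $Q_\zeta$, where
$$A_\zeta=F+GCM,\qquad Q_\zeta=(CM)^TQ_y(CM). \tag{6}$$
Its Riccati equation is
$$\mathcal R_\zeta(X)\triangleq A_\zeta^TX+XA_\zeta+Q_\zeta-XB_\zeta R^{-1}B_\zeta^TX=0. \tag{7}$$

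### C. Elementary Facts

We use Lyapunov's theorem in the following form.

* **(L1)** If $H$ is Hurwitz, then $H^TX+XH=-Y$ has the unique solution $X=\int_0^\infty e^{H^Tt}Ye^{Ht}\,dt$. Thus $Y\ge0$ implies $X\ge0$, and $Y>0$ implies $X>0$.
* **(L2)** If $X>0$ and $H^TX+XH<0$, then $H$ is Hurwitz.

For symmetric $P,X,Y$, direct expansion gives
$$\mathcal L_K(P)=\mathcal R(P)+(K-K(P))^TR(K-K(P)) \tag{8}$$
and, with $H=A-\tfrac12S(X+Y)$,
$$\Phi_\epsilon(X)-\Phi_\epsilon(Y)=(I+\epsilon H)^T(X-Y)(I+\epsilon H)-\epsilon^2H^T(X-Y)H. \tag{9}$$
Also,
$$Pv=0\quad\Longrightarrow\quad \mathcal R(P)v=PAv+Qv\ \text{ and }\ v^T\mathcal R(P)v=v^TQv. \tag{10}$$

## III. A Simpler Approach to the Riccati Equation and Its Iterations

### A. The LQR Problem of the Ancillary System

We first obtain the relations of [6] between the two systems by comparing degrees.

**Lemma 1.** $MA_\zeta=AM$ and $MB_\zeta=B$.

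*Proof.* We have $(sI-A+LC)M_i\nu(s)=\Lambda(s)f_i$ and $(sI-\mathcal A)\nu(s)=\Lambda(s)b$. Subtracting $M_i$ times the second identity from the first gives
$$\big(M_i\mathcal A-(A-LC)M_i\big)\nu(s)=\Lambda(s)(f_i-M_ib).$$
The left side has degree less than $n$, so both sides vanish. Hence $MF=(A-LC)M$, $MB_\zeta=B$ and $MG=L$. Now (6) gives $MA_\zeta=AM$. ∎

The next two lemmas apply to any equation of the form (2). They use neither Assumption 1 nor Assumption 2.

**Lemma 2.** Suppose $Q=C^TQ_yC$ with $Q_y>0$, and $A=F+GC$ for some matrix $G$ and some Hurwitz matrix $F$. Then there is a matrix $Z>0$, depending only on $F$, $G$, $S$ and $Q_y$, such that $\mathcal R(-Z)>0$.

*Proof.* By (L1), the equation
$$FW+WF^T+GQ_y^{-1}G^T+S+I=0 \tag{11}$$
has a solution $W>0$. Put $Z=W^{-1}$. Multiplying (11) by $Z$ on both sides and substituting into (2) gives
$$\mathcal R(-Z)=Z^2+(C-Q_y^{-1}G^TZ)^TQ_y(C-Q_y^{-1}G^TZ)>0.\qquad∎$$

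**Lemma 3.** Suppose $\mathcal R(-Z)>0$ for some $Z>0$. If $P\ge0$ and $\mathcal R(P)\le0$, then $A+BK(P)$ is Hurwitz. Moreover, (2) has at most one positive semi-definite solution.

*Proof.* Put $K=K(P)$ and $H=A+BK$. By (8), every symmetric $Y$ satisfies
$$H^T(P-Y)+(P-Y)H=\mathcal L_K(P)-\mathcal L_K(Y)\le-\mathcal R(Y).$$
Taking $Y=-Z$ shows, by (L2), that $H$ is Hurwitz. Taking $Y$ to be a solution of (2) then gives $P\ge Y$ by (L1). Hence any two positive semi-definite solutions dominate each other. ∎

We now prove the main theorem, [6, Theorem 2].

**Theorem 1.** Under Assumptions 1 and 2, let $\Lambda(s)$ be Hurwitz and $Q_y>0$. Then (7) has exactly one positive semi-definite solution, namely $P_\zeta^*=M^TP^*M$. Its gain is $K_\zeta^*=K^*M$, and $A_\zeta+B_\zeta K_\zeta^*$ is Hurwitz.

*Proof.* Lemma 1 gives
$$\mathcal R_\zeta(M^TP^*M)=M^T\mathcal R(P^*)M=0,\qquad -R^{-1}B_\zeta^TM^TP^*M=K^*M.$$
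By (6), Lemma 2 applies to (7) with $CM$ in place of $C$. Lemma 3 now gives uniqueness and stability. ∎

**Remark 2.** For the ancillary system, (11) involves only the filter matrices $F,G,B_\zeta$ and the weights $Q_y,R$. Thus $Z$ can be computed without knowing $A$, $B$, $C$ or $M$.

### B. The PI Method

For the rest of this section, $Q\ge0$ is any weight such that $(A,\sqrt Q)$ is detectable. Lemma 2 then applies with $C=\sqrt Q$ and $Q_y=I$. We fix any $Z>0$ with $\mathcal R(-Z)>0$.

**Theorem 2.** Suppose $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable. Then (2) has a unique solution $P^*\ge0$. For every $K_0$ with $A+BK_0$ Hurwitz, iteration (3) satisfies:

1. $A_k\triangleq A+BK_k$ is Hurwitz for all $k$;
2. $P^*\le P_{k+1}\le P_k$;
3. $P_k\to P^*$ and $K_k\to K^*$.

*Proof.* If $A_k$ is Hurwitz, then $P_k\ge0$ by (L1), and $\mathcal R(P_k)\le0$ by (8). So $A_{k+1}$ is Hurwitz by Lemma 3. Furthermore,
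$$A_{k+1}^T(P_k-P_{k+1})+(P_k-P_{k+1})A_{k+1}=\mathcal L_{K_{k+1}}(P_k)=\mathcal R(P_k)\le0,$$
so $P_{k+1}\le P_k$ by (L1). Thus $P_k$ decreases to a limit $P^*\ge0$, and $K_k\to K(P^*)$. Passing to the limit in (3) gives $\mathcal R(P^*)=0$. A stabilizing $K_0$ exists by hypothesis, and uniqueness follows from Lemma 3. ∎

**Remark 3.** If $P^*v=0$, then (10) gives first $Qv=0$ and then $P^*Av=0$. Hence $\ker P^*$ is an $A$-invariant subspace of $\ker Q$. In particular, $P^*>0$ when $(A,\sqrt Q)$ is observable. This proves the standard fact recalled after (2), without using Theorem 1.

### C. The VI Method

Under the hypotheses of Theorem 2, put
$$D=P^*+Z>0,\qquad N=\mathcal R(-Z)>0,\qquad A_*=A-SP^*,$$
and fix $\gamma>0$ such that $N\ge2\gamma D$. For symmetric $E$,
$$\mathcal R(P^*+E)=A_*^TE+EA_*-ESE. \tag{12}$$
Taking $E=-D$ gives
$$A_*^TD+DA_*=-N-DSD. \tag{13}$$
Taking $E=sD$ then gives
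$$\mathcal R(P^*+sD)=-s\big(N+(1+s)DSD\big). \tag{14}$$
So, on the half-line $s\ge-1$, the Riccati operator is positive definite below $P^*$ and negative definite above it. The next lemma turns this into a contraction of matrix intervals.

**Lemma 4.** Fix $\beta\ge1$. For $0\le\theta\le1$, let
$$\mathcal I_\theta=\{P\in\mathcal S^n:\ P^*-\theta D\le P\le P^*+\beta\theta D\}.$$
There is $\bar\epsilon\in(0,1/\gamma]$ such that
$$\Phi_\epsilon(\mathcal I_\theta)\subset\mathcal I_{(1-\gamma\epsilon)\theta}\qquad\text{for all }0<\epsilon\le\bar\epsilon,\ 0\le\theta\le1.$$

*Proof.* Since $\mathcal I_1$ is bounded and $D>0$, there is $c>0$ such that the matrix $H$ in (9) satisfies $(1+\beta)H^TDH\le cD$ for all $X,Y\in\mathcal I_1$. Put $\bar\epsilon=\min\{\gamma/c,1/\gamma\}$.

If $Y\le X$ both lie in $\mathcal I_\theta$, then $0\le X-Y\le(1+\beta)\theta D$. Hence (9) gives
$$\Phi_\epsilon(X)-\Phi_\epsilon(Y)\ge-c\epsilon^2\theta D\ge-\gamma\epsilon\theta D.$$
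Apply this to $P\in\mathcal I_\theta$ and each endpoint of $\mathcal I_\theta$, and use (14):
$$\begin{aligned}
\Phi_\epsilon(P)&\ge\Phi_\epsilon(P^*-\theta D)-\gamma\epsilon\theta D\ \ge\ P^*-(1-\gamma\epsilon)\theta D,\\
\Phi_\epsilon(P)&\le\Phi_\epsilon(P^*+\beta\theta D)+\gamma\epsilon\theta D\ \le\ P^*+(1-\gamma\epsilon)\beta\theta D.\qquad∎
\end{aligned}$$

The lower endpoint of $\mathcal I_1$ is $-Z$. Therefore every bounded subset of
$$\mathcal C_Z=\{P\in\mathcal S^n:\ P\ge-Z\}\supset\mathcal P^n$$
lies in $\mathcal I_1$ once $\beta$ is large enough. It remains only to account for the resets.

**Theorem 3.** Suppose $(A,B)$ is stabilizable, $(A,\sqrt Q)$ is detectable, (4) holds, and $\{\mathcal B_q\}$ exhausts $\mathcal C_Z$. Then, for every $P_0\ge0$, iteration (5) has finitely many resets and
$$\|P_k-P^*\|=O(e^{-\gamma t_k}). \tag{15}$$
In particular, $P_k\to P^*$.

*Proof.* Choose $\beta$ with $P_0\in\mathcal I_1$. Suppose there are infinitely many resets. After a sufficiently late one, $\mathcal B_q\supset\mathcal I_1$ and all remaining steps are at most $\bar\epsilon$. By Lemma 4, the iterates then stay in $\mathcal I_1$ and no further reset occurs, a contradiction.

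Hence, for all large $k$, we have $P_{k+1}=\Phi_{\epsilon_k}(P_k)$ and $P_k$ lies in one fixed $\mathcal B_q$. Enlarge $\beta$ so that $\mathcal B_q\subset\mathcal I_1$. Choose $k_0$ such that these properties and $\epsilon_k\le\bar\epsilon$ hold for all $k\ge k_0$, with $\bar\epsilon$ corresponding to the new $\beta$. Lemma 4 gives $P_k\in\mathcal I_{\theta_k}$, where
$$\theta_k=\prod_{i=k_0}^{k-1}(1-\gamma\epsilon_i)\le e^{-\gamma(t_k-t_{k_0})}.\qquad∎$$

This proof uses square summability only to obtain $\epsilon_k\to0$.

The rule in [6] also resets whenever a step leaves $\mathcal P^n$. This matters when $P_0$ or $P^*$ is on the boundary of the cone. The next theorem describes its effect exactly.

**Theorem 4.** Suppose $(A,B)$ is stabilizable, $(A,\sqrt Q)$ is detectable, (4) holds, and $\{\mathcal B_q\}$ exhausts $\mathcal P^n$. Let $P_0\ge0$. Then iteration (5) converges to $P^*$ if and only if $\mathcal K=\ker(P_0+Q)$ is $A$-invariant, and in that case (15) holds. In particular, it converges whenever $P_0+Q>0$.

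*Proof.* Suppose $\mathcal K$ is invariant. By Lemma 5 in the Appendix, the iteration without resets stays in $\mathcal P^n$ when it is started from $P_0$ at a sufficiently late index. The proof of Theorem 3 therefore applies, with $\mathcal I_1\cap\mathcal P^n$ in place of $\mathcal I_1$ in its first paragraph.

Conversely, suppose $P_k\to P^*$. Then there are $\epsilon,\epsilon'>0$ such that
$$P'=\Phi_\epsilon(P_0)\ge0,\qquad \Phi_{\epsilon'}(P')\ge0.$$
This is clear if $P_0=P^*$. If $P_0\neq P^*$, it holds because $P_k=P_0$ for only finitely many $k$.

By (10), the conditions $Pv=Qv=0$ and $\Phi_\epsilon(P)\ge0$ imply $v^T\Phi_\epsilon(P)v=0$, hence $\Phi_\epsilon(P)v=0$, and hence $PAv=0$. Let $v\in\mathcal K=\ker P_0\cap\ker Q$ and $w=Av$. Applying this observation to $P_0$ gives $P'v=0$ and $P_0w=0$. Applying it to $P'$ gives $P'w=0$. By (10), $0=w^TP'w=\epsilon\,w^TQw$. Thus $w\in\mathcal K$. ∎

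**Remark 4.** Under the hypotheses of Theorem 1, the ancillary system is stabilizable by that theorem. It is detectable because $A_\zeta-GCM=F$ is Hurwitz and $\ker Q_\zeta=\ker CM$. So Theorems 2–4 apply to (7), with limit $M^TP^*M$. This gives [6, Theorem 3] and the corrected form of [6, Theorem 4]. By Remark 2, the sets
$$\mathcal B_q=\{X:\ -Z\le X\le(q+1)I\}$$
can be formed without a plant model. With these sets, VI for (7) converges from every positive semi-definite initial matrix.

## IV. Examples

### A. Example 1

Take $R=1$ and
$$A=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad Q=P_0=\begin{bmatrix}1&0\\0&0\end{bmatrix}.$$
Then $(A,B)$ is controllable and $(A,\sqrt Q)$ is observable. However,
$$\Phi_\epsilon(P_0)=\begin{bmatrix}1+\epsilon&\epsilon\\\epsilon&0\end{bmatrix}$$
has determinant $-\epsilon^2<0$. For any step sizes and any sets $\mathcal B_q\subset\mathcal P^2$, every step is therefore a reset, and $P_k=P_0\ne P^*$ for all $k$. This is a counterexample to [6, Theorem 7].

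### B. Example 2

Example 2 of [6] has $Q_y=R=1$, $\Lambda(s)=(s+6)(s+7)$, and
$$A=\begin{bmatrix}-11&30\\-4&11\end{bmatrix},\quad B=\begin{bmatrix}10\\4\end{bmatrix},\quad C=[1\;\;0],\quad CM=[10\;\;10\;\;43\;\;13].$$
The simulation there starts from $P_0=\operatorname{diag}(1,1,1,0)$. Since the last entry of $CM$ is nonzero, $P_0+Q_\zeta>0$. So Theorem 4 accounts for the reported convergence.

Now take $P_0=0$ and $v=\operatorname{col}(1,-1,0,0)$. Then $CMv=0$, while $A_\zeta v=\operatorname{col}(-1,-29,0,0)$ and $CMA_\zeta v=-300$. Thus $\ker Q_\zeta$ is not $A_\zeta$-invariant, and VI with the original reset rule does not converge to $P_\zeta^*$. This is a counterexample to [6, Theorem 4]. With the sets of Remark 4, the same initial matrix gives convergence.

## V. Conclusions

We have proved the main theorem of [6] and the convergence of PI from Lyapunov's theorem and one strict Riccati subsolution. The same subsolution reduces the convergence of VI to the contraction of a matrix interval. For stabilizable and detectable systems with the step sizes (4), the original reset rule gives convergence exactly when $\ker(P_0+Q)$ is $A$-invariant. This condition should also be added to statements deduced from [6, Theorem 7], such as [9, Theorem 3.13]. It can be dropped if the reset sets exhaust $\mathcal C_Z$.

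## Appendix: Positivity of the VI Iterates

**Lemma 5.** Suppose $(A,B)$ is stabilizable, $(A,\sqrt Q)$ is detectable, $P_0\ge0$, and $\mathcal K=\ker(P_0+Q)$ is $A$-invariant. There is $\sigma>0$ such that, for all steps satisfying (4) and $\sum_k\epsilon_k^2\le\sigma$, the sequence $P_{k+1}=\Phi_{\epsilon_k}(P_k)$ stays in $\mathcal P^n$.

*Proof.* All constants below are independent of the step sequence. Since $\epsilon_k\le\sqrt\sigma$, we may take the steps to be uniformly small.

*Step 1: Reduction to $P_0+Q>0$.* If $\mathcal K=\mathbb R^n$, then every $P_k$ is zero. Otherwise, in an orthonormal basis adapted to $\mathcal K^\perp\oplus\mathcal K$,
$$A=\begin{bmatrix}\hat A&0\\ *&*\end{bmatrix},\quad B=\begin{bmatrix}\hat B\\ *\end{bmatrix},\quad Q=\begin{bmatrix}\hat Q&0\\0&0\end{bmatrix},\quad P_0=\begin{bmatrix}\hat P_0&0\\0&0\end{bmatrix}.$$
The iterates keep the block form of $P_0$, and their leading blocks follow the iteration for $(\hat A,\hat B,\hat Q)$. The pair $(\hat A,\hat B)$ is stabilizable by the PBH test. The pair $(\hat A,\hat Q^{1/2})$ is detectable, because a Hurwitz matrix $A-J\sqrt Q$ is block triangular with leading block $\hat A-J_{11}\hat Q^{1/2}$. We may therefore assume $P_0+Q>0$.

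*Step 2: Entering the interior of the cone.* By Lemma 4, the iterates stay in a fixed bounded set $\mathcal I_1$, on which $\mathcal R$ is bounded and Lipschitz. Hence $P_k-P_0=O(t_k)$, and summing the steps gives $P_k=\Phi_{t_k}(P_0)+O(t_k^2)$. For $0\le t\le1$, identity (9) with $X=P_0$ and $Y=0$ yields
$$\Phi_t(P_0)\ge tQ+t(I+tH)^TP_0(I+tH)-t^2H^TP_0H=t(P_0+Q)+O(t^2).$$
So there are $\rho,\tau>0$ such that $P_k\ge\rho t_kI$ whenever $t_k\le2\tau$. Take all steps at most $\tau$, and let $j$ be the first index with $t_j\ge\tau$. Then $P_0,\dots,P_j\ge0$ and $P_j\ge\rho\tau I$.

*Step 3: A positive definite comparison sequence.* By Remark 3, $\ker P^*$ is $A_*$-invariant. So there is $a>0$ with $A_*^TP^*A_*\le aP^*$ and $A_*^TDA_*\le aD$. By (13), all small $\epsilon>0$ satisfy
$$\tfrac12D\le(I+\epsilon A_*)^TD(I+\epsilon A_*)\le(1-\gamma\epsilon)D.$$
For $k\ge j$ and a constant $g>0$, define
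$$T_k=\prod_{i=j}^{k-1}(I+\epsilon_iA_*),\qquad U_k=gT_k^TDT_k,\qquad V_k=P^*+U_k.$$
Since $T_k$ commutes with $A_*$, we have $A_*^TU_kA_*\le aU_k$ and $\tfrac12U_k\le U_{k+1}\le(1-\gamma\epsilon_k)U_k$. Consequently,
$$0<V_k\le V_j,\qquad V_k\le2V_{k+1},\qquad A_*^TV_kA_*\le aV_k. \tag{16}$$

Put $d_k=2\epsilon_k\|S\|\,\|U_k\|$. Since $\gamma\epsilon_k\|U_k\|\le\|U_k\|-\|U_{k+1}\|$, we have $\sum_{k\ge j}d_k\le2g\|S\|\,\|D\|/\gamma$. Fix $g$ so that this bound is at most $1/2$. By (12),
$$\Phi_{\epsilon_k}(V_k)=V_{k+1}-\epsilon_k^2A_*^TU_kA_*-\epsilon_kU_kSU_k.$$
Using $U_kSU_k\le\|S\|\,\|U_k\|\,U_k$ and $U_k\le2V_{k+1}$, we obtain
$$(1-d_k-2a\epsilon_k^2)V_{k+1}\le\Phi_{\epsilon_k}(V_k)\le V_{k+1}. \tag{17}$$

*Step 4: Comparison.* The matrix $V_j=P^*+gD$ is fixed, while $P_j\ge\rho\tau I$ and $P_j\in\mathcal I_1$. So there are constants $0<\eta\le1\le\mu$ with $\eta V_j\le P_j\le\mu V_j$.

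Let $0\le Y\le X\le2\mu V_k$. The matrix in (9) is $H=A_*-SE$, where $E=\tfrac12(X+Y)-P^*$ satisfies $-2\mu V_k\le E\le2\mu V_k$. By (16),
$$\|V_k^{1/2}HV_k^{-1/2}\|\le\sqrt a+\|V_k^{1/2}SV_k^{1/2}\|\,\|V_k^{-1/2}EV_k^{-1/2}\|\le h,$$
where $h=\sqrt a+2\mu\|S\|\,\|V_j\|$. Thus $H^TV_kH\le h^2V_k$. With $\kappa=4\mu h^2$, identity (9) gives
$$\Phi_{\epsilon_k}(X)-\Phi_{\epsilon_k}(Y)\ge-\kappa\epsilon_k^2V_{k+1}. \tag{18}$$
We also have the identity
$$\Phi_\epsilon(rV)-r\Phi_\epsilon(V)=\epsilon(1-r)(Q+rVSV), \tag{19}$$
whose right side is positive semi-definite for $0\le r\le1$ and negative semi-definite for $r\ge1$.

Set $\eta_j=\eta$, $\mu_j=\mu$, and
$$\eta_{k+1}=\eta_k-\eta d_k-(2a+\kappa)\epsilon_k^2,\qquad \mu_{k+1}=\mu_k+\kappa\epsilon_k^2.$$
If $(2a+\kappa)\sigma<\eta/2$, then $0<\eta_k\le\eta\le1\le\mu_k\le2\mu$ for all $k\ge j$.

Suppose $\eta_kV_k\le P_k\le\mu_kV_k$. Applying (18), (19) and (17), in this order, gives
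$$\begin{aligned}
P_{k+1}&\ge\eta_k\Phi_{\epsilon_k}(V_k)-\kappa\epsilon_k^2V_{k+1}\ge\eta_{k+1}V_{k+1},\\
P_{k+1}&\le\mu_k\Phi_{\epsilon_k}(V_k)+\kappa\epsilon_k^2V_{k+1}\le\mu_{k+1}V_{k+1}.
\end{aligned}$$
By induction, $P_k\ge\eta_kV_k>0$ for all $k\ge j$. ∎
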